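# Two-way Communication with Adaptive Data Acquisition at Both Nodes: The Scanning Order Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes observe a finite memoryless source through cost-constrained actions and exchange one message in each direction. Each node measures every sample once, in an order fixed in advance, and may adapt its actions to its own earlier measurements. When only the recipient of the first message takes actions, adaptation is known to be useless. It is shown here that, when both nodes take actions, adaptation can lower the rate by an unbounded factor, and that the rate-distortion-cost region depends on the relative order of the two scans. For opposite orders, a single-letter characterization is derived. For a general order, let $\lambda$ and $\mu$ be the limiting normalized lengths of its longest decreasing and increasing subsequences. The single-letter region is achievable in all models if and only if $\mu=0$, and is an outer bound in all models if and only if $\lambda=1$. For $\lambda>0$, it becomes an outer bound when scaled by $\lambda$, and this factor cannot be improved. Identical and opposite orders can each beat the other by an unbounded factor, while a uniformly random order is almost surely optimal in all models at once.

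## I. Introduction

Consider two terminals that have costly access to the same collection of records, such as a data base or a field of sensors. Node 1 goes through the records, deciding how to measure each one in light of what it has seen so far, and then sends a message. Node 2 goes through the records in the same fashion and replies. Should Node 2 start from the first record or from the last?

Since the records are independent, the choice appears immaterial. It is indeed immaterial in the model of Ahmadi and Simeone [1], where Node 1 observes passively and adaptive actions at Node 2 bring no gain. Their converse, however, conditions on the *past* measurements of Node 2 and on the *future* observations of Node 1. Once Node 1 also adapts, this argument requires the nodes to scan in opposite directions. This paper shows that the requirement reflects a property of the problem, and quantifies it.

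### A. Related Work

The side information "vending machine" is due to Permuter and Weissman [2], who asked whether the decoder gains by adapting its actions to past measurements. The answer is negative for a point-to-point link [3], for the cascade models of [4], and for the two-way link of [1], which extends Kaspi's problem [5]. Adaptation does help when an additional decoder observes the actions directly [6, Remark 1]. In our model, neither node observes the actions of the other. Actions at the encoder appear in [2, Sec. III], where they control the side information of the decoder, and in [7], where they modify the sequence to be compressed. We are not aware of earlier work on the relative order of two adaptive scans.

Our converse for opposite orders uses the auxiliary variables of [1], [5]. The matching scheme combines the code of [1] with bits-back coding [8], [9] and backward decoding [10]. The use of actions to carry message bits also appears in [2], [6]. The scheme in Sec. V-B resembles clique covering in index coding [11].

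### B. Contributions and Organization of the Paper

Sec. II sets up the model. Sec. III gives the region for opposite orders, which contains that of [1] as a special case and has a new negative term in the forward rate. Sec. IV determines for which orders this region is an inner or an outer bound in all models, and shows that a random order is optimal. Sec. V presents three examples, two of which prove the sharpness of these statements. The third shows that the gain is unbounded even when each action only decides whether or not to observe one bit.

*Notation*: Logarithms are in base two, $[1,n]=\{1,\dots,n\}$, and $H_2$ is the binary entropy function. We write $\bar H_2(x)=H_2(\min\{x,1/2\})$ and $x^+=\max\{x,0\}$. Inequalities between vectors are componentwise.

## II. System Model

A *model* consists of a source pmf $p(x)$, two vending machines $p(z|x,b)$ and $p(y|x,a)$, distortion metrics $d_j(x,y,z,\hat x_j)$ for $j=1,2$, and costs $\Lambda_1(b)$ and $\Lambda_2(a)$. All alphabets are finite, and all distortions and costs are finite and nonnegative.

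The source $X^n$ is i.i.d. Node 1 applies action $B_i$ to sample $i$ and obtains $Z_i$. Node 2 applies action $A_i$ and obtains $Y_i$. Given the source symbol and the action, each measurement is drawn from the corresponding machine independently of all earlier measurements. We number the samples in the order in which Node 1 visits them.

**Definition 1.** A *code* of length $n$ with *order* $\sigma$, a permutation of $[1,n]$, is a collection of functions
$$
\begin{aligned}
B_i&=\ell_{1,i}(Z^{i-1}), & M_1&=g_1(Z^n)\in\mathcal M_1,\\
A_{\sigma(t)}&=\ell_{2,t}(M_1,Y_{\sigma(1)},\dots,Y_{\sigma(t-1)}), & M_2&=g_2(M_1,Y^n)\in\mathcal M_2,\\
\hat X_1^n&=h_1(M_2,Z^n), & \hat X_2^n&=h_2(M_1,Y^n).
\end{aligned}
$$
Its *performance* is the vector $(R_1,R_2,D_1,D_2,\Gamma_1,\Gamma_2)$. Here $R_j=\frac1n\log|\mathcal M_j|$, and $D_j,\Gamma_1,\Gamma_2$ are the averages over $i$ of $\mathrm E[d_j(X_i,Y_i,Z_i,\hat X_{ji})]$, $\mathrm E[\Lambda_1(B_i)]$ and $\mathrm E[\Lambda_2(A_i)]$.

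**Definition 2.** A *scanning rule* $\pi=(\pi_n)$ specifies an order for each $n$. The *rate-distortion-cost region* $\mathcal R_\pi$ is the set of vectors that, for every $\epsilon>0$ and all large $n$, are exceeded by at most $\epsilon$ in each component by the performance of some code with order $\pi_n$.

The orders are *identical* if $\pi_n(t)=t$, and *opposite* if $\pi_n(t)=n+1-t$.

**Definition 3.** A set of samples is *concordant* if the two nodes visit it in the same order, and *discordant* if they visit it in opposite orders. Let $n\mu_n$ and $n\lambda_n$ be the largest sizes of a concordant and of a discordant set under $\pi_n$. These are the lengths of the longest increasing and decreasing subsequences of $\pi_n$.

Whenever we use the limits $\mu=\lim\mu_n$ and $\lambda=\lim\lambda_n$, we assume that they exist. A concordant and a discordant set share at most one sample, so $\lambda+\mu\le1$.

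*Remark 1.* If Node 1 has a single action and $Z$ is a component of $X$, we recover the indirect model of [1, Sec. III-A].

## III. Rate-Distortion-Cost Region for Opposite Orders

Let $\mathcal R^*$ be the set of vectors that satisfy
$$
\begin{aligned}
R_1&\ge I(Z;A|B)+I(Z;U|A,B,Y)-I(B;Y|A),\\
R_2&\ge I(Y;V|A,B,U,Z)
\end{aligned}\tag{1}
$$
and
$$
\begin{aligned}
D_1&\ge \mathrm E[d_1(X,Y,Z,f_1(A,B,U,V,Z))], & \Gamma_1&\ge \mathrm E[\Lambda_1(B)],\\
D_2&\ge \mathrm E[d_2(X,Y,Z,f_2(A,B,U,Y))], & \Gamma_2&\ge \mathrm E[\Lambda_2(A)]
\end{aligned}\tag{2}
$$
for some functions $f_1,f_2$ and some joint pmf
$$
p(x)p(b)p(z|x,b)\,p(a,u|b,z)\,p(y|x,a)\,p(v|a,b,u,y).\tag{3}
$$

**Proposition 1.** *For opposite orders, $\mathcal R_\pi=\mathcal R^*$. More precisely:*

1. *The performance of every code with opposite orders lies in $\mathcal R^*$.*
2. *For every point of $\mathcal R^*$ and every $\epsilon>0$, some code with opposite orders exceeds that point by at most $\epsilon$ in each component.*

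*The region $\mathcal R^*$ is closed and convex, and one may take $|\mathcal U|\le|\mathcal Z|+4$ and $|\mathcal V|\le|\mathcal Y|+2$.*

*Remark 2.* If the actions of Node 1 must be fixed in advance, then, for any order, the region is obtained by deleting the term $-I(B;Y|A)$ from (1). This is a time-shared version of [1, Proposition 2]. The deleted term is what the measurements of Node 2 reveal about the *actions* of Node 1.

Appendix A establishes part 1, the last sentence of the proposition, and Remark 2. We prove part 2 here. Concatenating copies of the resulting code then covers all large $n$.

Put $W=(A,B,U)$ and denote the first bound in (1) by $\rho_1$. The chain rule and the Markov chain $U-(A,B,Z)-Y$ give
$$
\begin{aligned}
\rho_1&=H(Z|B)-I(B,Z;Y|A)-H(Z|W,Y)\\
&=I(B,Z;A)+I(B,Z;W|A,Y)-H(B)\\
&=I(Z;W|B)-I(Y;W|A).
\end{aligned}\tag{4}
$$
The last form shows that $\rho_1\ge0$, since
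$$I(Y;W|A)\le I(X;W|A)\le I(X;W)=I(X;W|B)\le I(Z;W|B).$$
The second form suggests the scheme. Node 1 describes its actions as if they were part of the source, and recovers $H(B)$ bits per sample by using these actions to store earlier message bits.

*Inner code.* Fix (3), $f_1$, $f_2$ and $\delta>0$. Consider the auxiliary problem in which $B$ is drawn i.i.d. from $p(b)$ and Node 1 passively observes $(B,Z)$. Let Node 2 also output an estimate $\hat B$, and add $c\,1_{\{\hat b\ne b\}}$ to $d_2$.

Apply the achievability part of [1, Proposition 2] with observation $(B,Z)$ and auxiliaries $W$ and $(W,V)$. It states that the rates
$$I(B,Z;A)+I(B,Z;W|A,Y)=\rho_1+H(B)\quad\text{and}\quad I(Y;V|W,Z)$$
are achievable with the distortions and the cost $\Gamma_2$ in (2). Take a code, of length $m_0$, that is within $\delta$ of these values. If $c$ is large enough, Fano's inequality gives $H(B^{m_0}|\hat B^{m_0})\le m_0\delta$.

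Repeat this code over a block of $m$ samples, append a Slepian–Wolf description of $B^m$ of rate $2\delta$, and pad the forward message to $\lceil m(\rho_1+H(B)+4\delta)\rceil$ bits. With probability tending to one as $m\to\infty$, Node 2 recovers $B^m$, and all empirical distortions and costs are at most $2\delta$ above their targets.

*Chaining.* Take $L$ blocks and let $s=\lfloor m(H(B)-\delta)^+\rfloor$. For each block $t$, independently draw a codebook $\beta_t:\{0,1\}^s\to\mathcal B^m$ with i.i.d. entries from $p(b)$.

In block $t$, Node 1 takes the actions $\beta_t(\omega_t)$. Here $\omega_1$ is fixed, and $\omega_{t+1}$ consists of the first $s$ bits of the inner forward message of block $t$. Node 1 transmits the entire message of block $L$, and all but the first $s$ bits of the other messages.

Node 2 begins with block $L$. It runs the inner code, recovers $\beta_L(\omega_L)$, and infers $\omega_L$. This completes the message of block $L-1$, which it processes next, and so on. It finally sends all the inner backward messages. Within each block, the samples of the inner code are numbered in the order of Node 2.

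*Analysis.* Suppose first that Node 2 is handed the correct inner message for each block. The codebook $\beta_t$ is independent of $\omega_t$, and both are independent of the source in block $t$. Hence each block is distributed exactly as in the auxiliary problem.

If $s>0$, the probability that another codeword equals $\beta_t(\omega_t)$ is at most
$$\Pr\big[p(B^m)>2^{-m(H(B)-\delta/2)}\big]+2^{s-m(H(B)-\delta/2)},$$
which tends to zero. If no block has such a collision or an inner failure, the actual run coincides with the assisted one. For fixed $L$, some choice of codebooks therefore has vanishing failure probability.

The forward rate is at most $\rho_1+5\delta+H(B)/L+o(1)$. Since distortions and costs are bounded, part 2 follows by taking $\delta$ small and $L,m$ large. $\square$

## IV. When the Orders Are Not Opposite

For given distortion and cost levels, let $R_\pi$ and $R^*$ be the least sum-rates $R_1+R_2$ in $\mathcal R_\pi$ and $\mathcal R^*$. If Node 1 has no distortion requirement, these are the least forward rates.

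**Proposition 2.** *Fix a scanning rule $\pi$.*

1. *If $\mu=0$, then $\mathcal R^*\subseteq\mathcal R_\pi$ in every model. If $\mu>0$, the ratio $R_\pi/R^*$ is unbounded over models.*
2. *If $\lambda>0$, then $\mathcal R_\pi\subseteq\lambda\mathcal R^*$ in every model, where all six components are scaled. For any value of $\lambda$, the infimum of $R_\pi/R^*$ over models with zero distortion and cost levels and $0<R^*<\infty$ is exactly $\lambda$.*

*In particular, $\mathcal R_\pi=\mathcal R^*$ in every model if and only if $\lambda=1$.*

The examples below show that neither identical nor opposite orders are always best. There is nevertheless a best rule.

**Proposition 3.** *Draw each $\pi_n$ uniformly at random. With probability one, the resulting rule satisfies $\mathcal R_{\pi'}\subseteq\mathcal R_\pi$ for every model and every scanning rule $\pi'$.*

Both results rest on the following lemma. A *copy* of a permutation $\sigma$ of $[1,m]$ is a set of $m$ samples which, when numbered in the order of Node 1, is visited by Node 2 in the order $\sigma$.

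**Lemma 1.** *(a) Suppose that, for every $\epsilon>0$ and all large $n$, every set of at least $\epsilon n$ samples contains a copy of $\sigma$ under $\pi_n$. Then the performance of every code with order $\sigma$ lies in $\mathcal R_\pi$.*

*(b) Given a code and a nonempty set $S$ of samples, there is a finite mixture of codes of length $|S|$ that have the same message sets and the order induced on $S$. The mean distortions and costs of the mixture equal those of the given code averaged over $S$.*

*Proof.* For (a), remove copies of $\sigma$ until fewer than $\epsilon n$ samples remain. Run the code separately on each copy, and use constant actions and estimates on the remainder.

For (b), attach to sample $i$ a table containing $X_i$ and the outcomes $Z_i(b)$ and $Y_i(a)$ of all possible actions, drawn independently given $X_i$. The tables are i.i.d. Each node measures each sample once, so reading the measurements from the tables leaves the joint law unchanged. Condition on the tables outside $S$. Each node can then simulate its measurements outside $S$, which yields a code on $S$. $\square$

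*Proof of Proposition 2.* Label each sample in a given set by the size of the largest discordant subset that ends with it, in the order of Node 2. Samples with equal labels form a concordant set. Consequently:

- Every set of more than $(m-1)n\mu_n$ samples contains a discordant set of size $m$.
- The set $[1,n]$ splits into $n\lambda_n$ concordant sets.

This is the argument of Erdős and Szekeres [12]. If $\mu=0$, the first fact verifies the hypothesis of Lemma 1(a) for every reversal $\sigma$. Part 2 of Proposition 1 then gives $\mathcal R^*\subseteq\mathcal R_\pi$.

Next apply Lemma 1(b) to a discordant set of size $n\lambda_n$. By part 1 of Proposition 1 and convexity, the mean performance of the mixture lies in $\mathcal R^*$. Since distortions and costs are nonnegative, it is at most $1/\lambda_n$ times the performance of the given code. As $\mathcal R^*$ is closed, we obtain $\mathcal R_\pi\subseteq\lambda\mathcal R^*$ for $\lambda>0$. At zero distortion and cost levels this implies $R_\pi\ge\lambda R^*$, which is trivial if $\lambda=0$.

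The unboundedness in part 1 is shown in Sec. V-A, and the tightness in part 2 in Sec. V-B. The final assertion follows because $\lambda=1$ implies $\mu=0$. $\square$

*Proof of Proposition 3.* By the theorem of Marcus and Tardos [13], for each $\sigma$ there is a constant $c$ such that at most $c^l$ permutations of $[1,l]$ contain no copy of $\sigma$. Let $l=\lceil\epsilon n\rceil$. The probability that some $l$ samples contain no copy of $\sigma$ is at most $2^nc^l/l!$, which is summable in $n$.

By the Borel–Cantelli lemma, the hypothesis of Lemma 1(a) almost surely holds for all $\sigma$ simultaneously. Then $\mathcal R_\pi$ contains the performance of every code of every length and order, in every model. $\square$

## V. Examples

In each example, one node must recover a given quantity with zero Hamming distortion, and the other has no requirement. We write $R_{\rm id}$ for $R_\pi$ under identical orders, and $R_0$ for the rate when the actions of Node 1 are fixed in advance. Appendix B contains the proofs omitted here.

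### A. Guessing: Opposite Orders Are Better

Let $X$ be uniform on $\{0,\dots,N-1\}$, with $N\ge2$. Node 1 makes a free guess $B$ and learns $Z=1_{\{X=B\}}$. Node 2 has the machine of [1, Sec. IV]: it sees $Y=X$ if $A=1$ and a dummy symbol if $A=0$, with $\Lambda_2(a)=a$ and budget $\Gamma\le1/N$. Node 2 wants $Z^n$.

For $Z\sim\mathrm{Bern}(1/N)$ and a pmf $p(a|z)$, define
$$
\Phi=H_2(1/N)-\Pr[A=1]\log N+\Pr[A=1,Z=0]\log(N-1).
$$

**Proposition 4.** *In this model,*
$$
R_0=H_2(1/N)-\Gamma,\qquad R^*=H_2(1/N)-\Gamma\log N,
$$
$$
R_{\rm id}=\min_{p(a|z):\ \mathrm E[A]\le\Gamma}\max\{I(Z;A),\Phi\}.
$$
*Moreover, every scanning rule satisfies $R_\pi\ge\frac12\big(\mu H_2(1/N)-\Gamma\big)$.*

Take $\Gamma=1/N$. As $N\to\infty$,
$$
R_0\sim\frac{\log N}{N},\qquad R_{\rm id}\sim\frac{\log N}{2N},\qquad 0<R^*\le\frac{\log e}{N}.
$$
The upper bound on $R_{\rm id}$ is obtained with $p(1|1)=1/2$ and $p(1|0)=0$. For every $\mu>0$ we also have $R_\pi/R^*\to\infty$, which completes part 1 of Proposition 2.

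The gain has a simple explanation. Node 1 repeats a guess until it is correct, and then uses the number of trials just spent, modulo $N$, as its next guess. The source symbol at each hit thus records the gap between the two preceding hits, up to a quotient that takes $O(1)$ bits on average to describe. In effect, Node 1 builds a linked list in a data base to which it cannot write. Node 2 can follow the pointers only by moving backward.

### B. Inner Product: Identical Orders Are Better

Let $X=(K,T)$ be uniform on $\mathbb F_2^r\times\mathbb F_2^r$. The actions are $k\times r$ binary matrices, with $r>2k\ge2$, and have no cost. The measurements are
$$
Z=(K,BT),\qquad Y=(T,AK).
$$
Each node thus sees its own vector, together with $k$ parities of the other vector that it must select beforehand. One of the two nodes wants $\langle K,T\rangle$.

**Proposition 5.** *Whichever node wants the inner product,*
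$$
r-2k\le R^*\le r+1,\qquad R_\pi\le\Big(\lambda+\frac1{k+1}\Big)r+1.
$$

Taking $r=k^2\to\infty$ completes part 2 of Proposition 2. Taking $k=\lfloor r/4\rfloor$ gives $R^*\ge r/2$, whereas $R_{\rm id}\le5$.

To prove the bound on $R_\pi$, split $[1,n]$ into $n\lambda_n$ concordant sets and cut these into groups of size at most $k+1$. This gives at most $n\lambda_n+n/(k+1)$ groups.

Number the samples in a group in their common order, and let $G_{ij}=\langle K_i,T_j\rangle$. At sample $j$, Node 1 uses the rows $K_1,\dots,K_{j-1}$ and Node 2 uses the rows $T_1,\dots,T_{j-1}$, each padded with zero rows. Node 1 thereby learns the entries of $G$ above the diagonal, and Node 2 learns those below it.

Node 1 sends the $r$ bits of $\sum_iK_i$ and, for each $j$, the bit $\sum_{i<j}G_{ij}$. Node 2 computes
$$
G_{jj}=\Big\langle\sum_iK_i,\,T_j\Big\rangle+\sum_{i<j}G_{ij}+\sum_{i>j}G_{ij}.
$$
This uses $r$ bits per group and one bit per sample, as claimed. The actions do not depend on any message, so the same scheme works on the backward link when Node 1 wants the result. With opposite orders, the two nodes would learn the same triangle of $G$.

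### C. Binary Product

Let $K\sim\mathrm{Bern}(1/2)$ and $T\sim\mathrm{Bern}(\theta)$ be independent, with $0<\theta<1/2$. The actions are binary, with $Z=(K,BT)$, $Y=(T,AK)$, $\Lambda_1(b)=b$ and $\Lambda_2(a)=a$. Each node therefore decides whether to pay for a look at the bit of the other. Node 2 wants $KT$.

Define $\Psi(\alpha,\gamma)=\alpha\big(1-\bar H_2(\gamma/\alpha)\big)$, with $\Psi(0,\gamma)=0$.

**Proposition 6.** *If $\Gamma_2>0$ and $\Gamma_1+\Gamma_2\le1$, then*
$$
R_0=R^*=1-\Gamma_2-(1-\theta)\Gamma_1,\qquad \lim_{\theta\to0}R_{\rm id}=\Psi(1-\Gamma_2,\Gamma_1).
$$
*Moreover, $R_\pi\ge\Psi(1-\Gamma_2,\Gamma_1)$ for every $\theta$ and every scanning rule.*

For $\Gamma_1=1/2$ and $\Gamma_2=1/4$, opposite orders need more than $1/4$ bit per sample. The rate for identical orders instead vanishes as $\theta\to0$.

## VI. Concluding Remarks

When both ends of a link acquire data adaptively, the order of access affects the fundamental limits, even for a memoryless source. With opposite orders, Node 1 can store in its actions the instructions that Node 2 needs next. With identical orders, the nodes can measure complementary cross terms between samples. A random order offers both possibilities.

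We have not characterized the region for identical or random orders in general models. Doing so, and allowing the order itself to depend on the data, remain open problems.

## Appendix A: Converse Proof for Proposition 1

*Convexity.* Mix pmfs of the form (3) by means of a variable $Q$, and append $Q$ to $U$. Since $Q$ is independent of $(X,Z)$ given $B$, the mixture again has the form (3). In the first line of (4), write
$$I(B,Z;Y|A)=H(Y|A)-H(Y|A,B,Z).$$
We have $H(Y|A)\ge H(Y|A,Q)$, and every other term in that line, in the bound on $R_2$, and in (2) is averaged by the mixture. Hence $\mathcal R^*$ is convex.

*Cardinalities.* For each $(a,b)$, apply Carathéodory's theorem to the values of $U$. Preserve $p(z|a,b)$ and the contributions to $H(Z|W,Y)$, $I(Y;V|W,Z)$ and the two distortions. These are $|\mathcal Z|+3$ quantities.

Then, for each value $w$ of $W$, apply it to the values of $V$. Preserve $p(y|w)$ and the contributions to $H(Y|W,V,Z)$ and the first distortion. These are $|\mathcal Y|+1$ quantities. The stated bounds follow, and $\mathcal R^*$ is closed by compactness.

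*Factorization.* Take a code with opposite orders. Relabel the samples so that Node 2 visits $1,\dots,n$ and Node 1 visits $n,\dots,1$. Then $B_j$ is a function of $Z_{j+1}^n$, and $A_j$ is a function of $(M_1,Y^{j-1})$. Define
$$
U_i=(M_1,Z_{i+1}^n,Y^{i-1}),\qquad V_i=M_2,
$$
so that $A_i$ and $B_i$ are functions of $U_i$.

Let $q(z,y|b,a)=\sum_xp(x)p(z|x,b)p(y|x,a)$. Its marginal $q(z|b)$ does not depend on $a$. Summing the joint pmf over all $x_j$ with $j\ne i$ gives
$$
\begin{aligned}
p(x_i,z^n,y^n,m_1,m_2)={}&p(x_i)\,p(z_{i+1}^n)\,p(z_i|x_i,b_i)\,q_1(z^{i-1},m_1,y^{i-1}|z_i^n)\\
&\times p(y_i|x_i,a_i)\,q_2(y_{i+1}^n,m_2|u_i,y_i),
\end{aligned}\tag{5}
$$
where $p(z_{i+1}^n)=\prod_{j>i}q(z_j|b_j)$ and
$$
q_1=1_{\{m_1=g_1(z^n)\}}\prod_{j<i}q(z_j,y_j|b_j,a_j),\qquad
q_2=1_{\{m_2=g_2(m_1,y^n)\}}\prod_{j>i}q(y_j|z_j,b_j,a_j).
$$
This is where opposite orders are needed: $a_j$ does not involve $y_i^n$ for $j<i$, and $b_j$ does not involve $z^i$ for $j>i$.

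Both factors are conditional pmfs. For $q_1$, sum over $y_{i-1},\dots,y_1$, then $m_1$, then $z_1,\dots,z_{i-1}$. For $q_2$, sum over $m_2$ and then $y_n,\dots,y_{i+1}$.

It follows from (5) that the variables with index $i$ have a pmf of the form (3), and that
$$
Z^{i-1}-(U_i,Z_i)-(X_i,Y_i,V_i),\qquad Y_{i+1}^n-(U_i,Y_i)-(X_i,Z_i)\tag{6}
$$
are Markov chains.

*Forward rate.* We have
$$
\log|\mathcal M_1|\ge I(M_1;Z^n)=H(Z^n)-I(Z^n;Y^n|M_1)-H(Z^n|M_1,Y^n).\tag{7}
$$
The three terms satisfy
$$
\begin{aligned}
H(Z^n)&=\sum_iH(Z_i|Z_{i+1}^n)=\sum_iH(Z_i|B_i),\\
I(Z^n;Y^n|M_1)&=\sum_i\big[H(Y_i|M_1,Y^{i-1})-H(Y_i|U_i,Z^i)\big]\le\sum_iI(B_i,Z_i;Y_i|A_i),\\
H(Z^n|M_1,Y^n)&=\sum_iH(Z_i|Z_{i+1}^n,M_1,Y^n)\le\sum_iH(Z_i|U_i,Y_i).
\end{aligned}
$$
The second line uses $H(Y_i|U_i,Z^i)=H(Y_i|A_i,B_i,Z_i)$, which follows from (3) and (6). Thus $\log|\mathcal M_1|$ is at least the sum over $i$ of the first expression in (4).

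*Backward rate.* Since $M_1$ is a function of $Z^n$, the first chain in (6) gives
$$
\log|\mathcal M_2|\ge I(M_2;Y^n|Z^n)=\sum_iI(Y_i;V_i|U_i,Z^i)=\sum_iI(Y_i;V_i|U_i,Z_i).
$$

*Estimates.* The estimate $\hat X_{1i}$ is a function of $(U_i,V_i,Z_i,Z^{i-1})$. By (6), for each value of $(U_i,V_i,Z_i)$ we can replace $Z^{i-1}$ by a fixed value without increasing the expected distortion. Likewise, $\hat X_{2i}$ is a function of $(U_i,Y_i,Y_{i+1}^n)$, from which $Y_{i+1}^n$ can be removed.

The performance of the code is therefore at least an average of $n$ points of $\mathcal R^*$. This proves part 1. $\square$

*Proof of Remark 2.* If $B^n$ is fixed, the order of Node 1 is irrelevant, so the argument above applies, with $I(B_i;Y_i|A_i)=0$. The region without the negative term is closed and convex by the same proofs, with $H(Y|A,B)$ in place of $H(Y|A)$. For achievability, apply [1, Proposition 2] to a fraction $p(b)$ of the samples for each $b$. $\square$

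## Appendix B: Proofs for the Examples in Sec. V

### 1) Guessing

*The rates $R^*$ and $R_0$.* Zero distortion forces $H(Z|W,Y)=0$. By (4),
$$\rho_1=H_2(1/N)-I(B,Z;Y|A)\ge H_2(1/N)-\Gamma\log N.$$
Equality holds if $B$ is uniform, $U=Z$, and $A=1$ only when $Z=1$, with conditional probability $N\Gamma$.

For $R_0$, the subtracted term is instead $I(Z;Y|A,B)\le\Gamma$. Equality holds with $B$ constant, $U=Z$, and $\Pr[A=1,Z=z]=\Gamma/2$ for $z=0,1$.

*Achievability of $R_{\rm id}$.* Let $B$ be uniform and draw $A$ from $p(a|z)$. Then $I(B,Z;A)=I(Z;A)$, and $X$ is uniform given $A=1$. Hence $H(Z|B)-I(B,Z;Y|A)=\Phi$.

In the chaining of Sec. III, use as inner code the lossless scheme of [2] for $(B,Z)$. It consists of an action index of rate $I(B,Z;A)$ and a bin index of rate $H(B,Z|A,Y)$. Transmit all action indices, and store only bits of the bin indices in the actions, at a rate approaching $\min\{H(B),H(B,Z|A,Y)\}$.

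The actions of Node 2 now depend on $M_1$ alone. It can therefore scan in any order and decode backward afterwards. By (4), the rate is
$$I(Z;A)+\big(H(B,Z|A,Y)-H(B)\big)^+=\max\{I(Z;A),\Phi\}.$$

*Converse.* Take a code with identical orders and distortion $\epsilon$. Let $(Z,A)$ have the average of the pmfs of the pairs $(Z_i,A_i)$. Whatever the guess, $Z_i$ is $\mathrm{Bern}(1/N)$ and independent of $X^{i-1}$.

Because the orders are identical, $A_i$ is a function of $(M_1,X^{i-1})$, and $Z_i$ is a function of $X^i$. Thus
$$
\log|\mathcal M_1|\ge\sum_iI(M_1;X_i|X^{i-1})\ge\sum_iI(A_i;Z_i|X^{i-1})\ge\sum_iI(A_i;Z_i)\ge nI(Z;A).
$$

Given $Z^n$, the symbols $X_i$ are independent. Each is known if $Z_i=1$ and uniform over $N-1$ values otherwise. Therefore
$$
I(Z^n;Y_i|M_1,Y^{i-1})\le\Pr[A_i=1]\log N-\Pr[A_i=1,Z_i=0]\log(N-1).
$$
Identity (7), which holds for any order, and Fano's inequality now give $R_1\ge\Phi-\bar H_2(\epsilon)$. Letting $\epsilon\to0$ proves the formula for $R_{\rm id}$.

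*General orders.* Let $\gamma=\Pr[A=1]$ and $t=\Pr[A=1,Z=1]$. Keeping only the term $A=1$ in the expansion of $I(Z;A)$ as an average divergence, we get
$$
I(Z;A)\ge t\log N+(\gamma-t)\log\tfrac N{N-1}-\gamma H_2(t/\gamma)\ge H_2(1/N)-\Phi-\gamma.
$$
Every code with identical orders, of any cost $\gamma$, thus satisfies
$$2R_1\ge H_2(1/N)-\gamma-\bar H_2(\epsilon).$$

For a general code with distortion $\epsilon$ and cost at most $\Gamma+\epsilon$, apply this bound to the mixture of Lemma 1(b) on a concordant set of size $n\mu_n$. Concavity of $\bar H_2$ gives
$$2R_1\ge\mu_nH_2(1/N)-(\Gamma+\epsilon)-\mu_n\bar H_2(\epsilon/\mu_n).$$
Let $n\to\infty$ and then $\epsilon\to0$. $\square$

### 2) Inner Product

It remains to bound $R^*$. The upper bound is obtained by sending $K$ and, if needed, returning the result.

For the lower bound, take a pmf (3) with zero distortion. Let $F=BT$ and $\Pi=(W,V,F,AK)$. Given $\Pi$, the pmf (3) is the product of a function of $K$ and a function of $T$. Hence $K$ and $T$ are conditionally independent, with a product support $\mathcal K\times\mathcal T$.

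On this support, the inner product depends on only one of its arguments, since one node computes it. Thus $\langle\kappa+\kappa',\tau+\tau'\rangle=0$ for all $\kappa,\kappa'\in\mathcal K$ and $\tau,\tau'\in\mathcal T$. The differences span orthogonal subspaces, so $|\mathcal K||\mathcal T|\le2^r$. This standard rectangle bound gives
$$H(K|\Pi)+H(T|\Pi)\le r.$$

Next,
$$H(Z|B)=r+H(F|B),\qquad H(Y|A)\le r+k,\qquad H(Y|A,B,Z)=r-H(F|B).$$
Also $H(Z|W,Y)=H(K|\Pi,T)=H(K|\Pi)$, because $V-(W,Y)-K$ is a Markov chain. By (4) and (1),
$$
\begin{aligned}
R_1&\ge r-k-H(K|\Pi),\\
R_2&\ge H(T|B,F)-H(T|\Pi,K)\ge r-k-H(T|\Pi).
\end{aligned}
$$
Adding these bounds gives $R_1+R_2\ge r-2k$. $\square$

### 3) Binary Product

*The rates $R^*$ and $R_0$.* Take a pmf (3) with zero distortion, and let $\gamma_1=\mathrm E[B]$ and $\gamma_2=\mathrm E[A]$. Then
$$H(Z|B)=1+\gamma_1H_2(\theta),\qquad I(B,Z;Y|A)\le\gamma_2+\gamma_1H_2(\theta).$$

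If $T=1$, the estimate reveals $K$. If $B=0$, then $T$ is independent of $(W,K)$, so $(W,Y)$ determines $K$ even when $T=0$. Therefore
$$H(Z|W,Y)=H(K|W,Y)\le\Pr[B=1,T=0]=(1-\theta)\gamma_1.$$
By (4), $R^*\ge1-\Gamma_2-(1-\theta)\Gamma_1$.

Fixed actions attain this value. Node 1 observes $T$ on a fraction $\Gamma_1$ of the samples, where rate $\theta$ suffices. Node 2 observes $K$ on a disjoint fraction $\Gamma_2$, where no rate is needed. On the remaining samples, $K$ is sent.

*Converse for any order.* Relabel the samples in the order of Node 2, and let $\epsilon_i$ be the error probability at sample $i$. The sequence $Y^n$ contains $T^n$ and is a function of $(M_1,X^n)$. Hence
$$
\begin{aligned}
\log|\mathcal M_1|&\ge n-H(K^n|M_1,T^n)=n-H(Y^n|M_1,T^n)-H(K^n|M_1,Y^n)\\
&\ge\sum_i\big[\Pr[A_i=0]-H(K_i|M_1,Y^n,K_{i+1}^n)\big].
\end{aligned}\tag{8}
$$

Let $\tilde K_i$ be the $i$th output of Node 2 when it receives the actual message $M_1$, but $T_i$ is replaced by $1$. On the event $A_i=0$, this is a function of $(M_1,Y^{i-1},X_{i+1}^n)$, and hence of the conditioning variables in (8).

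The action $B_i$ does not depend on $T_i$, and neither does $M_1$ when $B_i=0$. The event $\{B_i=0,\tilde K_i\ne K_i\}$ is thus independent of $T_i$. Together with $T_i=1$, it causes an error. Therefore
$$\Pr[\tilde K_i\ne K_i]\le e_i:=\Pr[B_i=1]+\epsilon_i/\theta.$$

Since $K_i$ is known when $A_i=1$, Fano's inequality shows that the $i$th term of (8) is at least $\Psi(\Pr[A_i=0],e_i)$. The function $\Psi$ is the perspective of a convex function, and so is convex. It is also continuous, nondecreasing in its first argument, and nonincreasing in its second. Averaging over $i$ and letting the distortion vanish gives $R_\pi\ge\Psi(1-\Gamma_2,\Gamma_1)$.

*Achievability for identical orders.* Fix $0<\delta<\Gamma_2$. On a fraction $\Gamma_2-\delta$ of the samples, set $A=1$ and $B=0$ and send nothing. Divide the remaining fraction $\alpha=1-\Gamma_2+\delta$ into frames of $L$ blocks of length $m$.

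Let $\gamma=\min\{\Gamma_1/\alpha,1/2\}$. Choose an injection $\beta$ from $\{0,1\}^s$ into the binary words of length $m$ and weight at most $\gamma m$, with $s$ as large as possible. Then $s/m\to H_2(\gamma)$ as $m\to\infty$.

Use boldface for blocks within a frame. Node 1 sets $\mathbf B_1=0$, computes $\mathbf J_t=\mathbf K_t\oplus\mathbf B_t$, and lets $\mathbf B_{t+1}$ be the image under $\beta$ of the first $s$ bits of $\mathbf J_t$. It sends $\mathbf J_L$ and the last $m-s$ bits of every other $\mathbf J_t$. It also sends the products $B_iT_i$, compressed over all frames. Their weight is at most that of $T^n$, so rate $H_2(\theta)$ suffices for them.

Node 2 sets $A_i=1$ exactly when an earlier sample of the same frame had $T=1$. If $T_i=0$, it outputs $0$. If $T_i=1$ for a sample in block $t$, it has observed $\mathbf K_{t+1},\dots,\mathbf K_L$. It can then compute $\mathbf B_L,\mathbf J_{L-1},\mathbf B_{L-1},\dots,\mathbf J_t$ in turn, and output $J_i\oplus B_iT_i=K_i$.

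The costs are at most $\alpha\gamma\le\Gamma_1$ and $\Gamma_2-\delta+\theta mL$, and the latter is at most $\Gamma_2$ for small $\theta$. The rate is at most
$$\alpha\big(1-s/m+1/L+H_2(\theta)\big).$$
Letting $\theta\to0$, then $m,L\to\infty$, and finally $\delta\to0$ gives $\Psi(1-\Gamma_2,\Gamma_1)$. $\square$
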